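# The Exact Order of Gaussian Approximation for Ultra-High-Dimensional Sub-Weibull Time Series under Stretched-Exponential α-Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Gaussian approximation over hyper-rectangles for the normalized sum of $n$ centered $p$-dimensional random vectors. Their coordinates have $\psi_{\gamma_1}$-norm at most $M_n$ with $\gamma_1\in(0,2]$, their α-mixing coefficients are $O\{\exp(-c\kappa^{\gamma_2})\}$, and the marginal variances of the sum are bounded below. Neither stationarity nor an eigenvalue condition is assumed. Suppose that $1/\gamma_1+1/(2\gamma_2)>1$, which holds for every $\gamma_2<1$, and that $M_n$ exceeds a constant. When $\log p$ exceeds a fixed power of $\log n$, we prove that the worst-case error has the exact order $\min\{1,M_nn^{-1/2}(\log p)^{1/2+1/\gamma_1+1/\gamma_2}\}$. For $M_n\le n^{1/2-\epsilon}$, this gives a necessary and sufficient condition on the dimension. Sub-Gaussian, geometrically mixing data lie on the boundary of this parameter range. For them, with $M_n$ fixed, the critical size of $\log p$ is $n^{1/4}$ up to a factor $(\log n)^2$.

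**Keywords:** high-dimensional time series; α-mixing; Gaussian approximation; minimax rate; cumulants

## 1. Introduction

Tests based on the largest coordinate of a sample mean are calibrated by a Gaussian vector with the same covariance. Let $\xi_1,\dots,\xi_n$ be centered random vectors in $\mathbb R^p$, let $S_n=n^{-1/2}\sum_{t}\xi_t$, and let $W\sim\mathcal N(0,\Sigma_n)$ with $\Sigma_n=\mathrm{var}(S_n)$. The calibration error over a class $\mathcal A$ is
$$\rho_n(\mathcal A)=\sup_{A\in\mathcal A}|\mathbb P(S_n\in A)-\mathbb P(W\in A)|.$$
We consider the class $\mathcal A^{\rm re}$ of hyper-rectangles and its subclass $\mathcal A^{\max}$ of cubes $\{|x|_\infty\le u\}$. Write $L=\log(pn)$. When $\log p$ grows like a power of $n$, the exponent of $L$ in an error bound decides whether the bound is of any use.

For independent vectors, the theory began with [1,2] and was sharpened in [3,4]. Without eigenvalue conditions, Gao and Zhang [5] reached the rate $n^{-1/3}$ and Lopes and Masini [6] the rate $n^{-1/2}$, both up to logarithms. Chernozhukov, Chetverikov, Kato and Koike [7] and He and Cheng [8] obtained the optimal order $n^{-1/2}(\log p)^{3/2}$ for bounded vectors. Sub-exponential tails cost at most a further factor $\log n$ [7].

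For dependent vectors, Zhang and Wu [9] treated physical dependence, and Bong, Kuchibhotla and Rinaldo [10] treated $m$-dependence with nondegenerate covariances. Jirak, Peer and Wu [11] recently extended the optimal rate of [7,8] to stationary causal processes. Their bound is expressed through physical dependence coefficients, which a mixing assumption does not supply. Under α-mixing, Chang, Chen and Wu [12] obtained the rate $n^{-1/9}$ up to powers of $L$. For $\psi_{\gamma_1}$ tails and mixing rate $\exp(-c\kappa^{\gamma_2})$, Theorem 1(ii) of Yang [13] states that
$$\rho_n(\mathcal A^{\max})\lesssim M_nn^{-1/6}L^{\max\{1+1/(2\gamma_2),\,3/2\}}\tag{1}$$
under two growth conditions on $p$. Neither of these α-mixing bounds comes with a matching lower bound.

We keep the tail, mixing and variance assumptions behind (1) and drop its growth conditions. If $1/\gamma_1+1/(2\gamma_2)>1$, $M_n$ exceeds a constant and $\log p$ exceeds a fixed power of $\log n$, we show that the worst-case error over either class of sets has order
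$$\min\Big\{1,\ \frac{M_n(\log p)^{1/2+1/\gamma_1+1/\gamma_2}}{\sqrt n}\Big\},$$
with no logarithmic gap. Thus the tail exponent and the mixing exponent contribute additively to the power of $\log p$.

Section 2 describes the model and the method, and Section 3 states the results. Section 4 applies them to a two-sample statistic, and Section 5 lists what remains open. The proofs are in Appendices A–D.

*Notation:* We write $[p]=\{1,\dots,p\}$ and $\mathbf 1=(1,\dots,1)^{\mathsf T}$. Inequalities between vectors are coordinatewise. For symmetric matrices, $A:B=\mathrm{tr}(AB)$, and $\pm H\preceq A$ means that $A\pm H$ are both positive semidefinite. We set $\|\xi\|_{\psi_\gamma}=\inf\{u>0:\mathbb E\exp(|\xi/u|^\gamma)\le2\}$. Throughout, $n\ge3$ and $p\ge2$. The positive constants $c,C$ may change from line to line and depend only on the fixed parameters of Assumption 1.

## 2. Methodology

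### 2.1. The Model

Let $\alpha(\kappa)$ be the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over all $r$, all $A\in\sigma(\xi_t:t\le r)$ and all $B\in\sigma(\xi_t:t\ge r+\kappa)$. Fix $\gamma_1\in(0,2]$ and $\gamma_2,C_1,C_2,C_3>0$.

**Assumption 1.** *The vectors $\xi_1,\dots,\xi_n$ are centered and satisfy:*

(i) $\max_{t,j}\|\xi_{t,j}\|_{\psi_{\gamma_1}}\le M_n$, *where* $M_n\ge1$;

(ii) $\alpha(\kappa)\le C_1\exp(-C_2\kappa^{\gamma_2})$ *for all* $\kappa\ge1$;

(iii) $\min_j(\Sigma_n)_{j,j}\ge C_3$.

Let $\mathcal P=\mathcal P(n,p,M_n)$ be the set of all such laws, and put
$$\theta=\frac12+\frac1{\gamma_1}+\frac1{\gamma_2},\qquad \nu=\max\Big\{1,\ \frac1{\gamma_1}+\frac1{2\gamma_2}\Big\}.$$

### 2.2. Outline of the Method

The argument in [13] applies a scalar coupling to each coordinate. This does not by itself make the block vectors independent, so we use cumulants instead. After blocking and truncation, there are three steps.

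The first step is a cumulant expansion of $\mathbb E\{S\cdot\nabla h(S)\}$. Scalar expansions of this kind appear in [14,15]. The difficulty here is that α-mixing does not separate an observation from its past and future jointly. We therefore replace the future by an independent copy and move the cut through the sample. Each move uses an operator version of Heinrich's factorization for 1-dependent sums [16].

The second step shows that two arguments of each cumulant tensor can be measured by the covariance of the whole sum. This is needed because that covariance may be far smaller, in some directions, than the covariances of the summands. We start from the Doob martingale, as Janson [17] does for scalar $m$-dependent sums. Measuring two directions by a quadratic form and the rest coordinatewise is also a principle of [11].

The third step bounds the resulting Gaussian derivatives. It adapts the rank-free estimates of [5,7,8], in particular the use in [8] of log-concavity and of disjoint normal sectors, a device that goes back to Nazarov [18]. The final recursive inequality follows the pattern of [4,6].

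## 3. Theoretical Results

### 3.1. Upper Bound

**Theorem 1.** *Under Assumption 1,*
$$\rho_n(\mathcal A^{\rm re})\le\frac{CM_n}{\sqrt n}\Big\{L^{\theta}+L^{3/2+1/(2\gamma_2)}(\log n)^{\nu+3}\Big\}.\tag{2}$$

**Remark 1.** The growth conditions attached to (1) imply $L^{\theta-1}=o(n^{1/6})$ and $L^{1/(2\gamma_2)}=o(n^{1/6})$. Whenever they hold, the ratio of the bound (2) to the bound (1) is therefore $O\{n^{-1/6}(\log n)^{\nu+3}\}$.

Theorem 1 rests on the following estimate for bounded blocks.

**Proposition 1.** *There are absolute constants $C_0\ge5$ and $C$ with the following property. Let $Y_1,\dots,Y_n\in\mathbb R^p$ be centered with $|Y_i|_\infty\le\delta$, and suppose that their α-mixing coefficient at lag 2 is at most $(pn)^{-C_0\log n}$. If $S=\sum_iY_i$ has covariance $\Sigma$ with unit diagonal and $W\sim\mathcal N(0,\Sigma)$, then*
$$\sup_{y\in\mathbb R^p}|\mathbb P(S\le y)-\mathbb P(W\le y)|\le C\delta L^{3/2}(\log n)^3.$$

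### 3.2. Lower Bound and Exact Order

**Theorem 2.** *There are constants $M_0,n_0,c$ such that, for all $n\ge n_0$, $p\ge n^{12}$ and $M_n\ge M_0$, some law in $\mathcal P$ that is strictly stationary on $[n]$ satisfies*
$$\rho_n(\mathcal A^{\max})\ge c\min\{1,M_nL^\theta/\sqrt n\}.$$

**Theorem 3.** *Suppose that $1/\gamma_1+1/(2\gamma_2)>1$ and $M_n\ge M_0$. Let $\mathcal A$ be $\mathcal A^{\max}$ or $\mathcal A^{\rm re}$.*

(i) *For all sufficiently large $n$ and all $p$ with $\log p\ge(\log n)^{(\nu+3)/(\nu-1)}$,*
$$c\min\Big\{1,\frac{M_n(\log p)^\theta}{\sqrt n}\Big\}\le\sup_{\mathcal P}\rho_n(\mathcal A)\le C\min\Big\{1,\frac{M_n(\log p)^\theta}{\sqrt n}\Big\}.$$

(ii) *If $M_n\le n^{1/2-\epsilon}$ for some $\epsilon>0$, then for any sequence $p=p_n$ we have $\sup_{\mathcal P}\rho_n(\mathcal A)\to0$ if and only if $M_n(\log p)^\theta=o(\sqrt n)$.*

**Remark 2.** Theorem 3 covers every pair with $\gamma_1\le1$, and every pair with $\gamma_2\le1$ except $(\gamma_1,\gamma_2)=(2,1)$. For example, take sub-Gaussian data with $\gamma_2<1$ and a fixed $M_n\ge M_0$. The approximation holds uniformly exactly when $\log p=o\{n^{\gamma_2/(2\gamma_2+2)}\}$.

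**Remark 3.** For $(\gamma_1,\gamma_2)=(2,1)$ and a fixed $M_n\ge M_0$, the approximation holds if $\log p=o\{n^{1/4}/(\log n)^2\}$, and it can fail if $\log p\asymp n^{1/4}$. The range given by (1) is $\log p=o(n^{1/9})$. Independent data allow $\log p$ of order $n^{1/3}$ up to logarithms [7], so geometric mixing strictly lowers the critical exponent.

## 4. Application: The Two-Sample Statistic

Let $\{(X_t,X_t')\}$ be a geometrically α-mixing sequence of pairs of $p$-vectors with constant means, whose centered coordinates have bounded $\psi_2$-norms. For $n_1\asymp n_2\asymp n$, the statistic of [13] is $|T|_\infty$, where
$$T=\sqrt{\frac{n_1n_2}{n_1+n_2}}\Big(\frac1{n_1}\sum_{t\le n_1}X_t-\frac1{n_2}\sum_{t\le n_2}X'_t\Big).$$
Assume that the variances of the coordinates of $T$ are bounded below. If the two means are equal, centering the observations leaves $T$ unchanged. Theorem 1 then gives, for $G\sim\mathcal N\{0,\mathrm{var}(T)\}$,
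$$\sup_x|\mathbb P(|T|_\infty\le x)-\mathbb P(|G|_\infty\le x)|\lesssim n^{-1/2}L^2(\log n)^4.$$
No further condition on $n_1-n_2$ is needed.

## 5. Discussion

Our bounds do not match for all parameters. When $1/\gamma_1+1/(2\gamma_2)=1$, they differ by a factor $(\log n)^4$. When this sum is below one, which requires faster than geometric mixing, they differ by a power of $L$. We also do not determine the exact logarithmic factors when $p$ is polynomial in $n$. The polynomial mixing setting of Theorem 1(i) in [13] and the accuracy of the bootstrap are not treated.

## Appendix A. Proof of Theorem 1

Write $d(X,X')=\sup_y|\mathbb P(X\le y)-\mathbb P(X'\le y)|$. We use three known results.

**(F1)** If $f$ and $g$ are bounded and measurable with respect to σ-fields with mixing coefficient $\alpha$, then $|\mathrm{cov}(f,g)|\le4\alpha\|f\|_\infty\|g\|_\infty$; see [19].

**(F2)** If $G$ is centered Gaussian with variances at least $1/4$, then $\mathbb P(G\le y+u\mathbf 1)-\mathbb P(G\le y)\le Cu\sqrt L$ for $u>0$ (Nazarov's inequality, Lemma A.1 of [2]). Consequently,
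$$d(X,G)\le d(X',G)+\mathbb P(|X-X'|_\infty>u)+Cu\sqrt L.\tag{A1}$$

**(F3)** Under Assumption 1(i)–(ii), suppose that $1/\gamma:=1/\gamma_1+1/\gamma_2>1$. By Theorem 1 of [20], a sum $X$ of at most $k$ consecutive terms of one coordinate satisfies
$$\mathbb P(|X|>M_nx)\le ke^{-cx^\gamma}+2e^{-cx^2/k}\qquad(k\ge4,\ x\ge2).$$

**Proof.** *Reductions.* Standardize the coordinates and replace $\xi_t$ by $(\xi_t,-\xi_t)$. This changes $M:=M_n$ and $L$ by constant factors, and it now suffices to bound $d(S_n,W)$.

If $1/\gamma_1+1/(2\gamma_2)<1$, decrease $\gamma_1$ until this sum equals one. The right side of (2) changes by at most a constant factor. Hence we may assume $1/\gamma=\nu+1/(2\gamma_2)>1$. We may also assume that the right side of (2), without $C$, is at most one, and that $n$ is large.

*Blocking.* Put $k=\lceil(A_1L\log n)^{1/\gamma_2}\rceil$, with the constant $A_1$ so large that $\alpha(k)\le(pn)^{-C_0\log n}$. Our reductions give $k\le Cn$ and $M\le C\sqrt n$. Let $X_1,X_2,\dots$ be the sums of $\xi_t$ over consecutive blocks of length $k$, the last block being possibly shorter.

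Set $f(x)=\min(x^\gamma,x^2/k)$ and define $B$ by $f(B)=A_2\log n$. For a large constant $A_2$, (F3) gives
$$\mathbb P(|X_{b,j}|>Mx)\le n^{-20}e^{-2c_1f(x)}\qquad(x\ge B)\tag{A2}$$
with a constant $c_1>0$. Since $\gamma_1\le2$,
$$B=\max\{(A_2\log n)^{1/\gamma},(A_2k\log n)^{1/2}\}\le CL^{1/(2\gamma_2)}(\log n)^\nu.\tag{A3}$$
Let $X^*_{b,j}=X_{b,j}1(|X_{b,j}|>MB)$, $Y_b=n^{-1/2}(X_b-X^*_b+\mathbb EX_b^*)$ and $S'=\sum_bY_b$.

*The large values.* Fix $j$ and put $\Xi_b=f(|X^*_{b,j}|/M)$. By (A2), $\mathbb P(\Xi_b>s)\le n^{-20}e^{-2c_1s}$ for $s\ge0$, so $\mathbb Ee^{c_1\Xi_b}\le1+n^{-20}$. Since $\Xi_b$ is either zero or at least one,
$$|X^*_{b,j}|\le M(\Xi_b^{1/\gamma}+\sqrt k\,\Xi_b).\tag{A4}$$
In particular, $\|S_{n,j}-S'_j\|_2\le n^{-1/2}\sum_b\|X^*_{b,j}\|_2\le n^{-2}$.

Let $\Pi_b=\min\{e^{c_1(\Xi_b+\Xi_{b-2}+\cdots)},e^{2L}\}$, with $\Pi_b=1$ for $b\le0$. Then $\Pi_b\le\Pi_{b-2}\min(e^{c_1\Xi_b},e^{2L})$, and (F1) gives
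$$\mathbb E\Pi_b\le(1+n^{-20})\mathbb E\Pi_{b-2}+4\alpha(k)e^{4L}.$$
As $\alpha(k)e^{4L}\le1/n$, we obtain $\mathbb E\Pi_b\le C$. Markov's inequality, applied to each parity, shows that $\sum_b\Xi_b\le4L/c_1$ outside an event of probability $Ce^{-2L}$. By (A4), $1/\gamma>1$ and a union bound over $j$,
$$\mathbb P\{|S_n-S'|_\infty>CMn^{-1/2}(L^{1/\gamma}+\sqrt kL)\}\le C/n.\tag{A5}$$

*Conclusion.* Let $(W,W')$ be centered Gaussian with the covariance of $(S_n,S')$. Each coordinate of $W-W'$ has standard deviation at most $n^{-2}$, so (A1) gives $d(W,W')\le CL/n$. The variances of the coordinates of $S'$ lie in $[1/4,4]$, and $|Y_b|_\infty\le2MB/\sqrt n$. After rescaling and padding with zeros, Proposition 1 gives
$$d(S',W')\le CMBn^{-1/2}L^{3/2}(\log n)^3.$$
Combining this with (A1), (A3), (A5) and $\sqrt k\le B$ proves (2). □

## Appendix B. Proof of Proposition 1

### Appendix B.1. Preliminaries

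All constants in this appendix are absolute. Unit variances force $\delta\ge1/n$. We may therefore assume that $n$ is large and that $\delta L^{3/2}\le1$, which gives $L\le n$. Put
$$R=\lceil10\log n\rceil\le n,\qquad\lambda=(100R\delta)^{-1}\le n,\qquad\bar\alpha=(pn)^{-C_0\log n}.$$
Let $Y_i=0$ for $i\notin[n]$. In this appendix $S_b=\sum_{i\le b}Y_i$, $\mathbb E_b=\mathbb E(\cdot\mid Y_i,\ i\le b)$ and $d_b=\mathbb E_b-\mathbb E_{b-1}$.

**Truncated series.** For $J=(j_1,\dots,j_r)\in[p]^r$, write $|J|=r$, $z_J=z_{j_1}\cdots z_{j_r}$ and $\partial_J=\partial_{j_1}\cdots\partial_{j_r}$. Let $\mathbb A$ be the algebra of polynomials in $z\in\mathbb R^p$ modulo terms of degree above $R$. Write $P\in\mathbb A$ as $\sum_{|J|\le R}P_Jz_J$ with permutation-invariant coefficients, and set
$$\|P\|=\sum_{r=0}^R\lambda^r\max_{|J|=r}|P_J|,\qquad P(\partial)=\sum_{|J|\le R}P_J\partial_J.$$
The norm is submultiplicative, because symmetrizing does not increase the largest coefficient. Products, inverses, exponentials and logarithms of series are always taken in $\mathbb A$. For $t\in[0,1]$ let $P^t(z)=P(tz)$, so that $\|\partial_t^iP^t\|\le R^i\|P\|$.

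**Test functions.** Let $\mathcal H$ be the translation-invariant class of smooth $h$ with
$$\sum_{|J|=r}|\partial_Jh(x)|\le(\lambda/e)^r\qquad(x\in\mathbb R^p,\ 0\le r\le R+1).$$
For $h\in\mathcal H$ we have $|P(\partial)h|\le\|P\|$. Expanding each $\partial_Jh$ to order $R-|J|$ by Taylor's formula gives
$$|P(\partial)h(x+y)-(Pe^{z\cdot y})(\partial)h(x)|\le e^{-R}\|P\|\qquad(|y|_\infty\le\delta).\tag{A6}$$

**Negligible errors.** For random vectors, matrices or series, $X\approx X'$ means that every entry or coefficient of $X-X'$ has $L^1$-norm at most $\bar\alpha n^{CR}$. By (F1),
$$\mathbb E|\mathbb E_ig-\mathbb Eg|\le4\bar\alpha\|g\|_\infty\quad\text{if $g$ is a function of }(Y_l)_{l\ge i+2}.\tag{A7}$$
We apply algebraic operations to $\approx$ only for quantities whose coefficients of degree $r$ are bounded by $n^{Cr}$. The coefficient of index $J$ in a product, inverse, exponential or logarithm is a polynomial in the coefficients indexed by subtuples of $J$. On this range it has Lipschitz constant at most $n^{CR}$, uniformly in $p$. These operations therefore preserve $\approx$, as do conditional expectations and sums of at most $n^{CR}$ terms.

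None of these constants depends on $C_0$. We choose $C_0$ last, so that $p^{R+3}\bar\alpha n^{CR}\le e^{-R}$ for each of them.

### Appendix B.2. A Cumulant Expansion

Let $\Phi=\mathbb Ee^{z\cdot S}$ and $K=\log\Phi$.

**Lemma A1.** *For $h\in\mathcal H$ and $t\in[0,1]$,*
$$|\mathbb E\{S\cdot\nabla h(tS)\}-\mathbb E(\partial_tK^t)(\partial)h(tS)|\le C/n.$$

**Proof.** *Step 1: ratios.* Put $\Phi_b=\mathbb Ee^{z\cdot S_b}$, $q_b=\Phi_b/\Phi_{b-1}$ and $\omega_i=e^{z\cdot Y_i}-1$. Let $\Omega_{b,m}=\omega_b\omega_{b-1}\cdots\omega_{b-m+1}$, with $\Omega_{b,0}=1$. Then $\|\Omega_{b,m}\|\le100^{-m}$ and $\Omega_{b,R+1}=0$. Iterating the identity
$$\Omega_{b,m}e^{z\cdot S_{b-m}}=(\Omega_{b,m}+\Omega_{b,m+1})e^{z\cdot S_{b-m-1}}$$
yields
$$e^{z\cdot S_b}=\sum_{m=0}^R\Omega_{b,m}e^{z\cdot S_{b-m-1}}.\tag{A8}$$
The two factors in each term are separated by lag 2. Hence
$$q_b\approx\sum_{m=0}^R\frac{\mathbb E\Omega_{b,m}}{q_{b-1}\cdots q_{b-m}}.\tag{A9}$$
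It follows by induction on $b$ that $\|q_b-1\|\le1/50$. Indeed, $q_b=1$ for $b\le0$, and under the induction hypothesis the terms with $m\ge1$ have total norm at most $\sum_{m\ge1}98^{-m}=1/97$.

*Step 2: removing the last summand.* Fix $h\in\mathcal H$ and let $\mu_b(P)=\mathbb EP(\partial)h(S_b)$ for deterministic $P\in\mathbb A$. We claim that
$$|\mu_b(P)-\mu_{b-1}(Pq_b)|\le Ce^{-R}\|P\|.\tag{A10}$$
Repeat the iteration behind (A8), using (A6) at each step. Then factor the expectations by (F1), which costs at most $8\bar\alpha p^R100^{-m}\|P\|$ in the $m$th term. This gives
$$\Big|\mu_b(P)-\sum_{m=0}^R\mu_{b-m-1}(P\,\mathbb E\Omega_{b,m})\Big|\le Ce^{-R}\|P\|.$$
Let $\chi<\infty$ be the supremum of the left side of (A10) over $b\le n$ and $\|P\|\le1$. Using this definition $m$ times,
$$\Big|\mu_{b-m-1}(P\,\mathbb E\Omega_{b,m})-\mu_{b-1}\Big(\frac{P\,\mathbb E\Omega_{b,m}}{q_{b-1}\cdots q_{b-m}}\Big)\Big|\le m50^{-m}\chi\|P\|.$$
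Summing over $m$ and using (A9), we obtain $\chi\le Ce^{-R}+\chi/2$. This proves (A10).

Steps 1 and 2 also apply to $(tY_i)$ for $t\in[0,1]$, and to the reversed sequence. For the latter, write $\bar\Phi_b=\mathbb Ee^{z\cdot(S-S_b)}$ and $\bar q_b=\bar\Phi_{b-1}/\bar\Phi_b$. Step 1 shows that $K$ and $\bar K_b=\log\bar\Phi_b$ have norm at most $n$.

Multiply (A8) by its reversed version for $S-S_b$ and factor across the two gaps:
$$\Phi\approx\sum_{m,m'=0}^R\Phi_{b-m-1}\,\mathbb E(\omega_{b-m+1}\cdots\omega_{b+m'})\,\bar\Phi_{b+m'+1}.$$
After division by $\Phi_b\bar\Phi_b$, the $(m,m')$ term has norm at most $4\cdot50^{-m-m'}$. Thus $\|\Phi/(\Phi_b\bar\Phi_b)\|\le C$.

*Step 3: moving the cut.* Choose $s\in[0,1]$ with $|s-t|=\tau:=e^{-R/2}\le n^{-5}$. The series
$$P_b=\frac{\Phi^s}{\Phi_b^s\bar\Phi_b^t}=\Big(\frac{\Phi}{\Phi_b\bar\Phi_b}\Big)(sz)\,\exp(\bar K_b^s-\bar K_b^t)$$
has norm at most $C$, since $\tau Rn\le1$. Let $(S_b^*)$ be an independent copy of $(S_b)$, with total sum $S^*$, and put
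$$H_b=\mathbb EP_b(\partial)h\{sS_b+t(S^*-S_b^*)\}.$$
We have $P_bq_b^s=P_{b-1}\bar q_b^t$. Apply (A10) to $H_b$ conditionally on the copy, and apply its reversed version to $H_{b-1}$ conditionally on the original. Both are then within $Ce^{-R}$ of
$$\mathbb E(P_bq_b^s)(\partial)h\{sS_{b-1}+t(S^*-S_b^*)\}.$$
Therefore
$$|\mathbb Eh(sS)-\mathbb E\exp(K^s-K^t)(\partial)h(tS)|=|H_n-H_0|\le Cne^{-R}.$$
Expand both terms to first order in $s-t$. The remainders are at most $C\tau^2R^2n^2$, and division by $\tau$ proves the lemma. □

### Appendix B.3. The Structure of the Cumulants

**Lemma A2.** *Let $A,B$ be positive definite, and let $X\succeq0$ satisfy $v^{\mathsf T}Xv\le4(v^{\mathsf T}Av\cdot v^{\mathsf T}Bv)^{1/2}$ for all $v$. If $\pm H\preceq X$, there are vectors $u_1,\dots,u_p$, depending measurably on $(H,A,B)$, such that*
$$z^{\mathsf T}Hz=\sum_jz_j(u_j\cdot z),\qquad u_ju_j^{\mathsf T}\preceq CB_{jj}A.$$

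**Proof.** It suffices to write $H=H'+H'^{\mathsf T}$ with
$$|u^{\mathsf T}H'v|\le C(u^{\mathsf T}Bu\cdot v^{\mathsf T}Av)^{1/2}\quad\text{for all }u,v,$$
and then to take $u_j=2H'^{\mathsf T}e_j$. After conjugating by $B^{-1/2}$, we may assume $B=I$.

Let $\Pi_l$, $l\in\mathbb Z$, be the spectral projection of $A$ for $[4^l,4^{l+1})$. On its range, $v^{\mathsf T}Xv\le8\cdot2^l|v|^2$. Moreover, $\pm H\preceq X$ implies $|u^{\mathsf T}Hv|^2\le u^{\mathsf T}Xu\cdot v^{\mathsf T}Xv$. Put $H'=\sum_{l<m}\Pi_lH\Pi_m+\frac12\sum_l\Pi_lH\Pi_l$. By Young's convolution inequality,
$$|u^{\mathsf T}H'v|\le8\sum_{l\le m}2^{(l-m)/2}|\Pi_lu|\,2^m|\Pi_mv|\le C|u|(v^{\mathsf T}Av)^{1/2}.\qquad\square$$

**Lemma A3.** *Let $\bar\Sigma=\Sigma+n^{-10}I$. There are symmetric matrices $T_J$ with $\pm T_J\preceq CR\lambda^{-|J|}\bar\Sigma$ such that*
$$K\approx\tfrac12z^{\mathsf T}\Sigma z+\sum_{1\le|J|\le R-2}z_J\,z^{\mathsf T}T_Jz.$$

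**Proof.** *Step 1: a martingale formula.* Put $\Lambda_b=\log\mathbb E_be^{z\cdot S}$. The identity $e^{\Lambda_{b-1}}=\mathbb E_{b-1}e^{\Lambda_b}$ gives $\Lambda_{b-1}-\mathbb E_{b-1}\Lambda_b=\log\mathbb E_{b-1}e^{d_b\Lambda_b}$. Since $\Lambda_0=K$ and $\mathbb E\Lambda_n=0$,
$$K=\sum_{b=1}^n\mathbb E\log\mathbb E_{b-1}e^{d_b\Lambda_b}.$$
Define $U_b=Y_{b+2}+\dots+Y_{b+R}$, $\mathcal G_b=\sigma(Y_i:i>b+R)$ and
$$Z_b^\circ=Y_{b+1}+U_b-\mathbb E(U_b\mid\mathcal G_b),\qquad Z_b=Z_b^\circ-\mathbb E_bZ_b^\circ,\qquad D_b=d_b(Y_b+Y_{b+1}).$$
Then $|Z_b|_\infty\le4R\delta$ and $|D_b|_\infty\le4\delta$. By (A7), $D_b\approx d_bS$.

Let $V$ be $\mathcal G_b$-measurable with $|V|_\infty\le n$. Expand an $\mathbb E_b$-conditional cumulant of $Y_{b+1}+U_b+V$, of order between 2 and $R$, multilinearly in $Y_{b+1},\dots,Y_{b+R},V$. The terms containing $V$ are of two kinds.

- A term that omits $Y_{b+1}$ is $\approx$ a deterministic quantity, by (A7).
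- A term that contains $Y_{b+1}$ has at most $R-2$ other arguments, so it omits some $Y_i$ with $b+2\le i\le b+R$. By (A7), its conditional moments factor across $i$ up to $\approx$. The term is therefore $\approx0$.

Take first $V=S-S_{b+R}$ and then $V=-\mathbb E(U_b\mid\mathcal G_b)$. It follows that $\Lambda_b-z\cdot\mathbb E_bS-\log\mathbb E_be^{z\cdot Z_b}$ is $\approx$ a deterministic series. Hence
$$K\approx\sum_{b=1}^n\mathbb E\log\mathbb E_{b-1}e^{\Theta_b},\qquad\Theta_b=z\cdot D_b+d_b\log\mathbb E_be^{z\cdot Z_b}.\tag{A11}$$

*Step 2: the size of $X_b=\mathbb E_bZ_bZ_b^{\mathsf T}$.* Let $k$ range over $1,2,4,\dots,k_*$, where $k_*$ is the first power of two that is at least $n$. For $k<k_*$ use the weights $c_i=\{1-(i-b-R)_+/k\}_+$, and for $k=k_*$ use $c_i\equiv1$.

In either case, $N=\sum_{i>b}c_iY_i$ equals $Z_b^\circ+V$ for some $\mathcal G_b$-measurable $V$. By (A7), $\mathrm{cov}_b(Y_{b+1},V)\approx0$. Also, $\mathrm{cov}_b\{U_b-\mathbb E(U_b\mid\mathcal G_b),V\}$ is $\approx$ its unconditional value, which is zero. Thus $\mathrm{var}_b(N)\approx X_b+\mathrm{var}_b(V)$. On the other hand,
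$$\mathrm{var}_b(N)=\sum_{i>b}\mathbb E_b(d_iN)(d_iN)^{\mathsf T},\qquad d_iN\approx c_iD_i+(c_{i+1}-c_i)d_iY_{i+1}.$$
Bound the operator norm of each error matrix by the sum of its absolute entries. We obtain, for all $k$ simultaneously,
$$X_b\preceq A_{b,k}+k^{-1}B_{b,k}+\varepsilon_bI,\tag{A12}$$
where $\varepsilon_b>0$ is a function of $(Y_i)_{i\le b}$ with $\sum_b\mathbb E\varepsilon_b\le n^{-10}$, and
$$A_{b,k}=2\sum_{i=b+1}^{b+R+k}\mathbb E_bD_iD_i^{\mathsf T},\qquad B_{b,k}=2k\sum_{i>b}(c_{i+1}-c_i)^2\,\mathbb E_b(d_iY_{i+1})(d_iY_{i+1})^{\mathsf T}.$$
The diagonal entries of $B_{b,k}$ are at most $8\delta^2$, and $B_{b,k_*}=0$. Set
$$A_b=\sum_kk^{-1}A_{b,k}+\varepsilon_bI,\qquad B_b=\sum_kB_{b,k}+X_b+\delta^2I.$$
By (A12), $X_b\preceq kA_b+B_b/k$ for each dyadic $k\le k_*$, and $X_b\preceq k_*A_b$. Also $X_b\preceq B_b$. Hence $X_b\preceq2(sA_b+B_b/s)$ for every real $s>0$. Optimizing over $s$ in each direction shows that $(X_b,A_b,B_b)$ satisfies the hypothesis of Lemma A2.

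Finally, $\sum_k(R+k)/k\le3R$ and $\sum_i\mathbb ED_iD_i^{\mathsf T}\approx\Sigma$. Therefore
$$\max_j(B_b)_{jj}\le C\lambda^{-2},\qquad\sum_b\mathbb E(A_b+D_bD_b^{\mathsf T})\preceq CR\bar\Sigma.\tag{A13}$$

*Step 3: two quadratic expansions.* Let $\mathbb E'$ be a conditional expectation, and let $\Theta$ be a random series without constant term such that $\|\Theta\|\le1/2$ and $\mathbb E'\Theta=0$. Then
$$\log\mathbb E'e^\Theta=\mathbb E'(\Theta^2g)\quad\text{for a random series $g$ with }\|g\|\le2.\tag{A14}$$
To see this, write $e^\Theta=1+\Theta+\Theta^2g_1$ with $\|g_1\|\le1$. The series $x=\mathbb E'(\Theta^2g_1)$ has norm at most $1/4$, so $\log(1+x)=xg_2$ with $\|g_2\|\le2$. Take $g=g_1g_2$. The argument is unchanged if $\lambda$ is replaced by $4\lambda$ in the norm.

Apply (A14) with $4\lambda$ to $z\cdot Z_b$. This gives
$$\log\mathbb E_be^{z\cdot Z_b}=\sum_Jz_J\,z^{\mathsf T}H_Jz,\qquad H_J=\mathbb E_b(g_JZ_bZ_b^{\mathsf T}),\qquad\pm H_J\preceq2(4\lambda)^{-|J|}X_b.$$
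By Lemma A2 and (A13), this series equals $\sum_{|J|\ge1}z_J(u_J\cdot z)$ with $u_Ju_J^{\mathsf T}\preceq C(4\lambda)^{-2|J|}A_b$. Put $\tilde u_\emptyset=D_b$ and $\tilde u_J=d_bu_J$. Jensen's inequality gives
$$\Theta_b=\sum_Jz_J(\tilde u_J\cdot z),\qquad\tilde u_J\tilde u_J^{\mathsf T}\preceq C(4\lambda)^{-2|J|}\tilde A_b,$$
where $\tilde A_b=A_b+\mathbb E_{b-1}A_b+D_bD_b^{\mathsf T}$.

We also have $\|\Theta_b\|\le4\lambda\delta+4(4R\lambda\delta)^2\le1/2$. So (A14) gives $\log\mathbb E_{b-1}e^{\Theta_b}=\mathbb E_{b-1}(\Theta_b^2g)$ for a new $g$ with $|g_J|\le2\lambda^{-|J|}$. Now $\Theta_b^2g=\sum_{|J|\le R-2}z_J\,z^{\mathsf T}T_{b,J}z$, where $T_{b,J}$ is the symmetric part of $\sum g_{J_3}\tilde u_{J_1}\tilde u_{J_2}^{\mathsf T}$, summed over all ways of writing $J$ as a concatenation $(J_1,J_2,J_3)$. Since $\sum_{i,i'\ge0}4^{-i-i'}<2$,
$$\pm T_{b,J}\preceq C\lambda^{-|J|}\tilde A_b.$$
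Set $T_J=\sum_b\mathbb ET_{b,J}$ and use (A11) and (A13). The part of $K$ of degree at most two is exactly $\frac12z^{\mathsf T}\Sigma z$, which completes the proof. □

### Appendix B.4. Gaussian Estimates

In this subsection, $\Gamma$ is positive definite with all diagonal entries equal to $\sigma^2$, and $G_\Gamma\sim\mathcal N(0,\Gamma)$. Put $F(y)=\mathbb P(G_\Gamma\le y)$ and $\varpi=\sum_j\partial_jF$. For a vector $x$, write $\max x=\max_jx_j$.

**Lemma A4.** *For $u\ge1$ and $y\in\mathbb R^p$,*
$$-\Gamma:\nabla^2\varpi(y)\le\varpi(y)+\frac C\sigma\Big[u^3\,\mathbb P\{0<\max(G_\Gamma-y)\le\sigma/u\}+p^2ue^{-u^2/2}\Big].$$

**Proof.** By scaling, take $\sigma=1$. Write $F_j$ and $F_{jk}$ for partial derivatives. Conditioning on the $j$th coordinate shows that $F_j$ is the standard normal density at $y_j$ times a function of $(y_l-\Gamma_{lj}y_j)_{l\ne j}$. Hence $\sum_k\Gamma_{jk}F_{jk}=-y_jF_j$. Summing over $j$ and applying $\sum_k\partial_k$ gives $-\Gamma:\nabla^2\varpi=\varpi+\sum_{j,k}y_jF_{jk}$. Using the same identity again,
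$$-\Gamma:\nabla^2\varpi=\sum_j(1-y_j^2)F_j+\sum_{j<k}(1-\Gamma_{jk})(y_j+y_k)F_{jk}.\tag{A15}$$
The first sum is at most $\varpi$.

Write $G_\Gamma=(a_j\cdot N)_j$, where $N$ is standard normal and the $a_j$ are linearly independent unit vectors. Fix $j<k$, and let $\vartheta$ be the angle between $a_j$ and $a_k$. Let $x$ be the point of their span with $a_j\cdot x=y_j$ and $a_k\cdot x=y_k$. Let $\pi$ be the conditional probability that $a_l\cdot N\le y_l$ for all $l\ne j,k$, given that $N$ projects to $x$ on this span. With $\phi_2$ the standard planar normal density,
$$F_{jk}=\phi_2(x)\pi/\sin\vartheta,\qquad|y_j+y_k|\le2|x|\cos(\vartheta/2).$$
So the $(j,k)$ term of (A15) is at most $|x|\vartheta\phi_2(x)\pi$. The pairs with $|x|>u$ contribute at most $Cp^2ue^{-u^2/2}$ in total.

For a pair with $|x|\le u$, let $\mathcal E_{jk}$ be the set of points $w+v$ such that:

- $w$ lies in the polyhedron $\{w:a_l\cdot w\le y_l\text{ for all }l\}$, with equality for $l=j,k$;
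- $v=sa_j+s'a_k$ with $s,s'>0$ and $|v|\le1/u$.

Here $w$ is the nearest point of the polyhedron to $w+v$, and $v$ determines $\{j,k\}$ by linear independence. Thus the sets $\mathcal E_{jk}$ are disjoint. On $\{N\in\mathcal E_{jk}\}$ we have $0<\max(G_\Gamma-y)\le1/u$.

The vectors $v$ fill a sector of area $\vartheta/(2u^2)$, on which $\phi_2(x+v)\ge e^{-3/2}\phi_2(x)$. Hence $\mathbb P(N\in\mathcal E_{jk})\ge cu^{-2}\vartheta\phi_2(x)\pi$, and the $(j,k)$ term is at most $Cu^3\mathbb P(N\in\mathcal E_{jk})$. Summing over these pairs proves the lemma. □

We now define the test function. Let $\beta=\lambda/\{e(R+1)\}$ and $\Delta\ge3L/\beta$. Take a uniform variable $U$ on $[0,1]$ and standard exponential variables $E_i,E_j'$, independent of each other and of everything else. Put
$$\eta_m=\Delta U+\frac1\beta\sum_{i=m}^R\frac{E_i}i,\qquad\zeta_j=\frac{\log E_j'}\beta,$$
$$h_m(x)=\mathbb P(x+\eta_m\mathbf 1\le\zeta)=\mathbb E\exp\Big\{-\sum_je^{\beta(x_j+\eta_m)}\Big\},\qquad h=h_1.$$
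The sum $\sum_{i\le R}E_i/i$ has the law of $\max_{i\le R}E_i$. Union bounds therefore give $|\zeta-\eta_1\mathbf 1|_\infty\le2\Delta$ with probability at least $1-3/n$. Hence
$$1(x\le-2\Delta\mathbf 1)-3/n\le h(x)\le1(x\le2\Delta\mathbf 1)+3/n.\tag{A16}$$

**Lemma A5.** *The function $h$ belongs to $\mathcal H$. Suppose further that $\sigma\ge n^{-3}$, that $X$ is independent of $G_\Gamma$, and that $Q\ge1$ satisfies $\mathbb P\{0<\max(X+G_\Gamma-y)\le\Delta\}\le Q\Delta$ for all $y$. Then, for $1\le r\le R$ and deterministic matrices with $\pm T_J\preceq\Gamma$,*
$$\sum_{|J|=r}|\mathbb E\,T_J:\nabla^2\partial_Jh(X+G_\Gamma)|\le C\beta^{r-1}r^rLQ.$$

**Proof.** Let $\tau=\sum_je^{\beta(x_j+\eta_1)}$. For $I=(i_1,\dots,i_m)\in[p]^m$, put
$$f_I(x)=\frac{e^{-\tau}}{m!}\prod_{l=1}^me^{\beta(x_{i_l}+\eta_1)}.$$
Given $\eta_1$, each $f_I$ is log-concave, and $\sum_{|I|=m}f_I=\tau^me^{-\tau}/m!\le1$.

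By Faà di Bruno's formula, $\partial_Je^{-\tau}=\beta^r\sum(-1)^mm!f_I$. The sum runs over the partitions of $[r]$ on whose blocks $J$ is constant; $m$ is the number of blocks, and $I$ lists the values of $J$ on them. For a fixed partition, the admissible $J$ correspond bijectively to $I\in[p]^m$. The sum of $m!$ over all partitions of $[r]$ is at most $r^r$. Thus $\sum_{|J|=r}|\partial_Jh|\le(\beta r)^r$, and $h\in\mathcal H$.

Let $w_I(x)=\mathbb E\{f_I(x+G_\Gamma)\mid\eta_1\}$ and $\|H\|_*=\sup_{\pm T\preceq\Gamma}T:H$. By the same count, it suffices to prove
$$\mathbb E\sum_{|I|=m}\|\nabla^2w_I(X)\|_*\le CLQ/\beta\qquad(1\le m\le R).\tag{A17}$$
By Prékopa's theorem [21], a convolution of log-concave functions is log-concave. So, for $w=w_I$, the matrix $\nabla w\nabla w^{\mathsf T}/w-\nabla^2w$ is positive semidefinite, and
$$\|\nabla^2w\|_*\le2\nabla w^{\mathsf T}\Gamma\nabla w/w-\Gamma:\nabla^2w.$$
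Write $G_\Gamma=\Gamma^{1/2}N$. The vector $a=\Gamma^{1/2}\nabla w/w$ is the mean of $N$ under the tilt $f_I(x+G_\Gamma)/w\le1/w$. Jensen's inequality for $e^{a\cdot N}$ gives $e^{|a|^2}\le e^{|a|^2/2}/w$, that is, $|a|^2\le2\log(1/w)$. Also $w\log(1/w)\le2mLw+e^{-2mL}$. With $w^{(m)}=\mathbb E\sum_{|I|=m}w_I$, we obtain, for fixed $x$,
$$\mathbb E\sum_{|I|=m}\|\nabla^2w_I(x)\|_*\le8mLw^{(m)}(x)+4n^{-2}-\Gamma:\nabla^2w^{(m)}(x).\tag{A18}$$

To identify $w^{(m)}$, let $g_m$ be an independent Gamma$(m,1)$ variable. Then $\mathbb E(\tau^me^{-\tau})/(m-1)!$ is the density of $\log g_m-\beta\eta_1$ at $\log\sum_je^{\beta x_j}$. Since $g_{i+1}e^{-E_i/i}$ has the law of $g_i$, this variable has the law of $\log g_1-\beta\eta_m$. The density therefore equals $-\beta^{-1}\sum_j\partial_jh_m(x)$, and
$$w^{(m)}(x)=(m\beta)^{-1}\,\mathbb E\varpi(\zeta-\eta_m\mathbf 1-x).$$
For every $y$, the density of $\max(X+G_\Gamma-y)+\Delta U$ is at most $Q$. Hence $\mathbb E\varpi(\zeta-\eta_m\mathbf 1-X)\le Q$. For the same reason, the probability in Lemma A4, evaluated at $y=\zeta-\eta_m\mathbf 1-X$, has mean at most $Q\sigma/u$. Taking $u=4\sqrt L$ there gives
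$$-\mathbb E\,\Gamma:\nabla^2\varpi(\zeta-\eta_m\mathbf 1-X)\le CLQ.$$
Since $\beta\le n$, (A18) now yields (A17). □

### Appendix B.5. Completion of the Proof

Let $G\sim\mathcal N(0,\bar\Sigma)$ be independent of $S$, and put
$$V_t=tS+\sqrt{1-t^2}\,G,\qquad\rho_*=\sup_{0\le t\le1}d(V_t,G).$$
By (F2), $\mathbb P\{0<\max(V_t-y)\le\Delta\}\le Q\Delta$ for all $t$ and $y$, where $Q=C\sqrt L+2\rho_*/\Delta$.

Fix $y$ and let $\Psi(t)=\mathbb Eh(V_t-y)$. Gaussian integration by parts gives
$$\Psi'(t)=\mathbb E\{S\cdot\nabla h(V_t-y)\}-t\,\bar\Sigma:\mathbb E\nabla^2h(V_t-y).$$
Apply Lemma A1 conditionally on $G$, and then Lemma A3. The second-order terms cancel up to $n^{-10}\lambda^2$, so
$$|\Psi'(t)|\le\frac Cn+\sum_{r=1}^{R-2}(r+2)\sum_{|J|=r}|\mathbb E\,T_J:\nabla^2\partial_Jh(V_t-y)|.$$
For $t\le t_0=(1-n^{-6})^{1/2}$, use Lemma A5 with $\Gamma=(1-t^2)\bar\Sigma$ and $X=tS-y$. Since $\beta r/\lambda\le1/e$ and $\delta\ge1/n$,
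$$|\Psi'(t)|\le\frac Cn+\frac{CRLQ}{\lambda(1-t^2)}\sum_{r\ge1}r(r+2)e^{1-r}\le\frac{CR^2\delta LQ}{1-t^2}.$$
For $t\ge t_0$,
$$|\Psi(t)-\Psi(t_0)|\le\lambda\,\mathbb E(n^{-6}|S|_\infty+n^{-3}|G|_\infty)\le C/n.$$
Hence $\sup_t|\Psi(t)-\Psi(0)|\le CR^3\delta LQ$. Together with (A16) and (F2), this gives
$$\rho_*\le C'\Delta\sqrt L+C'R^3\delta L\,(\sqrt L+\rho_*/\Delta),$$
where $C'$ does not depend on $\Delta$.

Take $\Delta=C''R^3\delta L$, with $C''\ge2C'$ large enough that $\Delta\ge3L/\beta$. Then $\rho_*\le CR^3\delta L^{3/2}$. Finally, $G$ has the law of $W+n^{-5}N$ with $N$ an independent standard normal vector, so (A1) gives $d(G,W)\le C/n$. □

## Appendix C. Proof of Theorem 2

We add rare runs of large values to Gaussian noise, indexing the coordinates by pairs. Index sets of product form also occur in the lower bounds of [7].

The maximal correlation between two σ-fields bounds their α-mixing coefficient. For independent pairs of σ-fields, the maximal correlation between the two joins is the supremum of the individual maximal correlations (Theorem 5.1 of [22]). The use of this fact to build high-dimensional mixing sequences is noted in [12].

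**Proof.** *Step 1: one random run.* Let
$$q=\big\lfloor\min\{\sqrt{p/2},\ \exp(n^{1/(2\theta)})\}\big\rfloor,\qquad\varepsilon=q^{-1/2},\qquad w_i=\varepsilon\exp(-Ai^{\gamma_2}).$$
For large $n$ we have $q\ge n^5$. Choose the constant $A\ge1$ so large that $\sum_{i\ge1}iw_i\le\varepsilon$ and, for all $\kappa\ge1$,
$$s_\kappa^2:=\sum_{u>\kappa}u\exp\{-A(1-2^{-\gamma_2})u^{\gamma_2}\}\le(C_1/4)^2\exp(-2C_2\kappa^{\gamma_2}).$$
Take an integer $N\ge\max\{2,(4/C_1)\exp(C_2n^{\gamma_2})\}$. Let the random set $I$ equal each integer interval of length $i$ that meets $[n]$ with probability $w_i/N$, and let it be empty otherwise. Then $\mathbb P(I\ne\emptyset)\le n\varepsilon/N\le1/N$.

Fix $1\le r<r+\kappa\le n$. Let $f$ and $g$ be square-integrable functions of $I\cap(-\infty,r]$ and $I\cap[r+\kappa,\infty)$, respectively. After subtracting constants, both vanish at $\emptyset$. Then $|\mathbb Ef|\le N^{-1/2}\|f\|_2$ and $\mathrm{var}(f)\ge\|f\|_2^2/2$, and the same holds for $g$.

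Put $f_i=f([r-i+1,r])$ and $g_j=g([r+\kappa,r+\kappa+j-1])$. Then
$$\mathbb E(fg)=\frac1N\sum_{i,j\ge1}w_{i+j+\kappa-1}f_ig_j,\qquad\|f\|_2^2\ge\frac1N\sum_iw_if_i^2,\qquad\|g\|_2^2\ge\frac1N\sum_jw_jg_j^2.$$
For $u=i+j+\kappa-1$ we have $i^{\gamma_2}+j^{\gamma_2}\le(1+2^{-\gamma_2})u^{\gamma_2}$. The Cauchy–Schwarz inequality therefore gives
$$|\mathbb E(fg)|\le\|f\|_2\|g\|_2\Big(\sum_{i,j}\frac{w_{i+j+\kappa-1}^2}{w_iw_j}\Big)^{1/2}\le s_\kappa\|f\|_2\|g\|_2.$$
Thus $|\mathrm{corr}(f,g)|\le2(s_\kappa+1/N)\le C_1\exp(-C_2\kappa^{\gamma_2})$.

*Step 2: the sequence.* Take independent copies $I_{k,l}$ of $I$ for $k\in[q]$ and $l\in[N]$. Independently, take i.i.d. standard normal variables $g_{t,j}$ for $t\in[n]$ and $j\in[q]$. Put
$$\chi_{t,k}=1\Big(t\in\bigcup_lI_{k,l}\Big),\qquad a=c_1M_n(\log q)^{1/\gamma_1},\qquad V_{t,k}=a(\chi_{t,k}-\mathbb E\chi_{t,k}).$$
Let $\xi_t$ consist of the $2q^2$ variables $\sqrt{C_3}\,g_{t,j}\pm V_{t,k}$, with repetitions to reach dimension $p$. The interval probabilities depend only on length, so this sequence is strictly stationary on $[n]$.

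Assumption 1(ii) follows from Step 1 and the result quoted from [22]. The Gaussian part gives Assumption 1(iii). Since $\mathbb E\chi_{t,k}\le\varepsilon$, we have $\|a\chi_{t,k}\|_{\psi_{\gamma_1}}\le2^{1/\gamma_1}c_1M_n$. Hence every coordinate of $\xi_t$ has $\psi_{\gamma_1}$-norm at most $C(1+c_1M_n)$. This is at most $M_n$ if $c_1$ is small and $M_0$ is large.

*Step 3: the discrepancy.* Let $\bar V_k=n^{-1/2}\sum_tV_{t,k}$, whose variance $\sigma^2$ is at most $na^2\varepsilon$. Let $T=\sqrt{C_3}\max_j|n^{-1/2}\sum_tg_{t,j}|$. Then
$$|S_n|_\infty=T+\max_k|\bar V_k|,\qquad|W|_\infty\overset d=T+\sigma\max_k|G_k|,$$
where the $G_k$ are i.i.d. standard normal and independent of $T$.

Put $\ell=\lfloor\{\log q/(4A)\}^{1/\gamma_2}\rfloor$ and $D=a\ell/(4\sqrt n)$. For large $n$, we have $1\le\ell\le n$ and $w_\ell\ge q^{-3/4}$. So some $I_{k,l}$ equals $[1,\ell]$ with probability at least $1-\exp(-q^{1/4})$. On that event,
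$$\max_k|\bar V_k|\ge a(\ell-n\varepsilon)/\sqrt n\ge2D.$$
On the Gaussian side, with probability at least $1-2/q$,
$$\sigma\max_k|G_k|\le2a\sqrt n\,q^{-1/4}\sqrt{\log q}\le D,$$
where the last inequality uses $q\ge n^5$. Consequently,
$$\rho_n(\mathcal A^{\max})\ge\sup_x\mathbb P(x-2D<T\le x-D)-3/q.$$
By the Gumbel limit for Gaussian maxima, some interval of length $C/\sqrt{\log q}$ contains $T$ with probability at least $1/2$. Covering it by intervals of length $D$ shows that the supremum is at least $c\min(1,D\sqrt{\log q})$.

Finally, $\log q\ge c\min(L,n^{1/(2\theta)})$, so
$$D\sqrt{\log q}\ge cM_n(\log q)^\theta/\sqrt n\ge c\min(1,M_nL^\theta/\sqrt n).$$
The term $3/q\le3n^{-5}$ is of smaller order, and the theorem follows. □

## Appendix D. Proof of Theorem 3

**Proof.** Here $\nu>1$ and $\theta=3/2+1/(2\gamma_2)+(\nu-1)$. Under the condition in (i), $(\log n)^{\nu+3}\le L^{\nu-1}$, so the first term in (2) dominates. For large $n$, the same condition gives $p\ge n^{12}$ and $L\le2\log p$. Since $\mathcal A^{\max}\subset\mathcal A^{\rm re}$, Theorems 1 and 2 prove (i).

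For (ii), split the indices $n$ according to whether the condition in (i) holds. Where it holds, the equivalence follows from (i). Where it fails, $L$ is bounded by a fixed power of $\log n$. Then both $M_n(\log p)^\theta/\sqrt n$ and the right side of (2) tend to zero. □
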